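# When is Ontology-Mediated Querying with Disjunction and Transitive Roles Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query (OMQ) combines a database query with an ontology. Barceló, Feier, Lutz and Pieris characterized the fixed-parameter tractable classes of OMQs for the Horn description logic $\mathcal{ELHI}_\bot$. They asked for such a result for frontier-guarded rules and for logics with disjunction. We give one for Boolean OMQs, assuming the Exponential Time Hypothesis. It covers unions of conjunctive queries under ontologies in $\mathcal{SHI}$ or in the equality-free guarded negation fragment, with relations of any arity. It also covers unions of conjunctive two-way regular path queries without an ontology. A class of such OMQs is fixed-parameter tractable if and only if every member has PTime data complexity and the class has bounded semantic width. The width is submodular width, measured after each constant has been annotated with the strongly connected components in which it lies. With transitive roles, tree width is not the right measure even over binary schemas. One algorithm handles all tractable cases, and it does not compute a rewriting of small width.

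## I. Introduction

An ontology-mediated query (OMQ) consists of an ontology, a schema for the data, and an actual query. We write $(\mathcal L,\mathcal Q)$ for the OMQs with ontology from $\mathcal L$ and query from $\mathcal Q$. Evaluation is hard in general. One would therefore like to know exactly which classes of OMQs are fixed-parameter tractable (FPT), that is, can be evaluated in time $f(|Q|)\cdot|D|^{O(1)}$.

Without ontologies the answer is known, under standard assumptions. A class of conjunctive queries (CQs), or of unions thereof (UCQs), is FPT if and only if it has bounded width up to equivalence. The right width is tree width for bounded arity [4] and submodular width in general [5], [6]. Barceló, Feier, Lutz and Pieris [1] lifted the first result to $(\mathcal{ELHI}_\bot,\mathrm{UCQ})$. Their theorem was extended to guarded existential rules of bounded arity [2], and by Feier to unbounded arity [3]. All these ontology languages are Horn. The conclusion of [1] asks about frontier-guarded rules, and about description logics with negation and disjunction such as $\mathcal{ALC}$ and $\mathcal{SHIQ}$.

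Three things change in that setting. First, a single OMQ can be coNP-hard, and the tractable ones include the complements of all tractable constraint satisfaction problems (CSPs) [7]. Second, there is no universal model, so an answer can depend on many matches of the query at once. Third, transitive roles make matches non-local, and they let binary relations simulate relations of unbounded arity.

We work with *cover OMQs*. Their ontology assigns a colour to every fact. Their query may use the colours, and also regular path atoms over the uncoloured data. Every Boolean OMQ from $(\mathcal{SHI},\mathrm{UCQ})$ or $(\mathrm{GNFO},\mathrm{UCQ})$ translates into this form. Here GNFO is the equality-free guarded negation fragment, which captures guarded ontologies and frontier-guarded disjunctive existential rules. Our main contribution is the following.

1. Assuming the Exponential Time Hypothesis (ETH), a class of Boolean cover OMQs is FPT if and only if every member has PTime data complexity and the class has bounded semantic width (Section IV). The class need not be recursively enumerable.
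2. Unconditionally, one algorithm evaluates in time $f(|Q|,k)\cdot|D|^{O(k)}$ every Boolean cover OMQ of semantic width at most $k$ that is not coNP-hard in data complexity (Sections V and VI).

Without path atoms, semantic width is just submodular width up to equivalence. With path atoms, it is measured over a database in which strongly connected components have been made explicit (Section III). The case of one colour classifies the unions of conjunctive two-way regular path queries, for which Romero, Barceló and Vardi [8] showed that bounded tree width up to equivalence is sufficient. Counting has to be left out of Point 2: that point implies a PTime/coNP dichotomy, and $\mathcal{ALCF}$ has none unless PTime = NP [7].

The lower bound develops the "injective only" homomorphisms of [1] into a minimality argument that needs no chase, and then applies Marx's theorem [5]. As in [3], extra atoms are used to cover the variables of a match.

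The upper bound has two parts. The first computes, from the data alone, a polynomial family of bags that serves all queries of submodular width $k$, whatever their size. It is inspired by the uniformization of [5] and the use of entropy inequalities in [20]. The bags yield a CSP instance, which we pass to Bodirsky's recent algorithm [9] for the tractable side of the CSP dichotomy [10], [11].

The second part shows that the OMQ is coNP-hard if this instance ever violates the promise of that algorithm. The proof thus contains a PTime/coNP dichotomy for single OMQs. For colourings of constants, such a dichotomy follows from [12], [13]. For colourings of facts the question was posed in [7], and [14], [15] settle cases in which the forbidden patterns are cliques or odd cycles. We use the partite construction of Hubička and Nešetřil [16] and the cyclic terms of Barto and Kozik [18]. We also deform polymorphisms step by step, an idea related to the mixing arguments of [13] and the homotopies of [15], [25].

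Two proofs are deferred to the appendix.

## II. Preliminaries

### A. Databases and Queries

***Databases.*** A *schema* $\mathbf S$ is a finite set of relation symbols of any arity. An $\mathbf S$-*database* $D$ is a finite set of facts over $\mathbf S$, and $\mathrm{dom}(D)$ is its set of constants. We write $D\to D'$ if there is a homomorphism from $D$ to $D'$. A *role* is a binary symbol or its inverse.

***Path Queries.*** Let $\mathcal A$ be a nondeterministic automaton over roles, without $\varepsilon$-transitions. The *configuration graph* of $D$ has an arc from $(a,s)$ to $(b,s')$ whenever $r(a,b)\in D$ and $\mathcal A$ has an $r$-transition from $s$ to $s'$. The *path atom* $\mathcal A_{s,s'}(a,b)$ holds if there is a non-empty walk, called a *run*, from $(a,s)$ to $(b,s')$. A *C2RPQ* is an existentially quantified conjunction of relational atoms and path atoms. A *UC2RPQ* is a finite disjunction of C2RPQs. One automaton suffices for all its atoms.

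***Submodular Width.*** A *polymatroid* on a hypergraph $H$ is a monotone submodular function $b$ on sets of vertices with $b(\emptyset)=0$. We have $\mathrm{subw}(H)\le k$ if, for every polymatroid with $b(e)\le1$ on all edges $e$, some tree decomposition of $H$ has $b(B)\le k$ on all bags $B$. A database is viewed as a hypergraph with one edge per fact. For bounded arity, submodular width is bounded if and only if tree width is.

### B. Ontology-Mediated Queries

***Cover OMQs.*** An OMQ is a triple $Q=(\mathcal O,\mathbf S,q)$. *All OMQs in this paper are Boolean.* For an $\mathbf S$-database $D$, we write $D\models Q$ if every model of $\mathcal O$ and $D$ satisfies $q$.

In a *cover OMQ*, there is a finite set $C$ of colours, and $\mathcal O$ consists of the axioms
$$R(\bar x)\to\bigvee_{c\in C}R_c(\bar x)\qquad(R\in\mathbf S).$$
The query $q$ is a UC2RPQ whose relational atoms use the symbols $R_c$ and whose automaton reads roles of $\mathbf S$. We call $Q$ *path-free* if the automaton has no states.

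A *coloured database* is a database over the symbols $R_c$. Path atoms are evaluated in it with the colours ignored. It is a *countermodel* if it does not satisfy $q$. A *colouring* $\gamma:D\to C$ turns $D$ into a coloured database $D^\gamma$. Thus $D\models Q$ if and only if no $D^\gamma$ is a countermodel. This property is preserved under homomorphisms.

**Proposition 1.** *Every OMQ from $(\mathcal{SHI},\mathrm{UCQ})$ or $(\mathrm{GNFO},\mathrm{UCQ})$ can be effectively translated into a cover OMQ that is equivalent to it on non-empty databases. In the second case the result is path-free.*

***Types.*** Let $m$ be the largest number of variables in a disjunct of $q$. The *type* of a tuple $\bar b$ of constants in a coloured database $M$ is the set of C2RPQs over $\mathcal A$, with parameters from $\bar b$ and at most $m$ quantified variables, that hold in $M$. The members of $\bar b$ need not occur in $M$. There are finitely many types for each length of $\bar b$. Any type determines whether $M$ is a countermodel.

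**Lemma 1.** *Suppose that $M_1$ and $M_2$ share no constants outside $\bar b$, and that $\bar b$ has the same type in both. Then every tuple over $\mathrm{dom}(M_1)\cup\bar b$ has the same type in $M_1\cup M_2$ as in $M_1$.*

*Proof.* Take a match in $M_1\cup M_2$ of a query with at most $m$ quantified variables. Let $\bar z$ be the images of those variables in $\mathrm{dom}(M_2)\setminus\bar b$. The conjunction of all atoms true in $M_2$ on $\bar b\bar z$, with $\bar z$ quantified, is in the type of $\bar b$. So it holds in $M_1$, with witnesses $\bar z'$.

Replace $\bar z$ by $\bar z'$. Relational atoms now hold in $M_1$. In a run, each maximal segment that uses facts of $M_2\setminus M_1$ has both ends in $\bar b\bar z$. It can therefore be replaced by a run in $M_1$. ∎

### C. Parameterized Complexity and CSPs

$\mathsf p$-EVALUATION$(\mathbf Q)$ asks, given $Q\in\mathbf Q$ and a database $D$, whether $D\models Q$. The parameter is $|Q|$, and membership in $\mathbf Q$ is a promise. ETH states that, for some $\delta>0$, 3SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$. By [23], one may count clauses instead of variables.

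An instance $J$ of $\mathrm{CSP}(H)$ lists a relation $J_e$ for every edge $e$ of the hypergraph $H$. It asks for an assignment to the vertices that satisfies all these relations.

**Theorem 1** (Marx [5]). *Assume ETH. For every $c$ there is a $k$ such that $\mathrm{CSP}(H)$ cannot be solved in time $O(|J|^c)$ for any $H$ with $\mathrm{subw}(H)>k$.*

Marx formulates his result for classes, so we recall how this form arises. By [5, Theorems 5.1 and 6.1], for every $\varepsilon>0$ there is a $k$ with the following property. Fix $H$ with $\mathrm{subw}(H)>k$. Given a graph with sufficiently many edges, say $n$, and no isolated vertices, one can assign in polynomial time a non-empty connected set $\psi(u)\subseteq V(H)$ to each vertex $u$ such that

- the sets of adjacent vertices meet a common edge of $H$, and
- every edge of $H$ meets at most $\varepsilon n$ of the sets.

Apply this to the incidence graph of a 3CNF formula. Let each $x\in V(H)$ store a truth value for every variable $u$, and a literal for every clause $u$, such that $x\in\psi(u)$. The relations check agreement and truth of the chosen literals. The resulting instance has size $3^{\varepsilon n}n^{O(1)}$, and Theorem 1 follows.

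In a *multisorted* CSP instance, every variable $x$ has its own domain $T_x$. A *polymorphism* is a family of operations $F_x:T_x^n\to T_x$ that preserves every constraint. It is *Siggers* if $n=4$ and $F_x(a,b,c,a)=F_x(b,a,b,c)$ always holds. It need not be idempotent.

**Theorem 2** (Bodirsky [9, Theorem 1.5]). *There is an algorithm that runs in time $d^{O(d)}n^{O(1)}$ on multisorted instances of size $n$ with domains of size at most $d$. It decides satisfiability correctly whenever the instance has a Siggers polymorphism.*

## III. OMQ Evaluation and Semantic Width

Let $Q$ be a cover OMQ. Write $[a,s]$ for the strongly connected component (SCC) of $(a,s)$ in the configuration graph of $D$. The *block* of a constant $a$ is the tuple $a^\sharp=(a,([a,s])_s)$, with one *$s$-entry* for each state $s$. Replacing each constant by its block turns a fact $f$ into a fact $f^\sharp$, and $D$ into a database $D^\sharp$ of larger arity.

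A *$\sharp$-database* $E$ is any coloured database with these larger arities. We read its facts as sequences of blocks and write $u[s]$ for the $s$-entry of a block $u$. Draw an arc from $u[s]$ to $v[s']$ whenever $r(u,v)$ is a fact of $E$, in any colour, and $\mathcal A$ has an $r$-transition from $s$ to $s'$.

We write $E\models q$ if the variables of some disjunct of $q$ can be mapped to blocks of $E$ so that

- relational atoms become facts, and
- for every atom $\mathcal A_{s,s'}(x,y)$, there is a non-empty walk from $x[s]$ to $y[s']$.

In other words, a run may jump within an SCC. This notion is preserved under homomorphisms, and $M^\sharp\models q$ if and only if $M\models q$.

**Definition 1 (Semantic width).** The *$k$-approximation* $Q^k$ holds on $D$ if, for every colouring $\gamma$ of $D$, there is a $\sharp$-database $E$ with
$$\mathrm{subw}(E)\le k,\qquad E\models q,\qquad E\to(D^\gamma)^\sharp .$$
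The *semantic width* $w(Q)$ is the least integer $k\ge2$ such that $Q$ is equivalent to $Q^k$.

Clearly $Q^k$ implies $Q$. Moreover $w(Q)\le m+2$. Indeed, given a match, take a fresh block for every variable and for every inner position of every run. The resulting $E$ has a tree decomposition with at most $m+2$ blocks per bag.

**Example 1.** Let $H$ be a hypergraph. Take a symmetric and transitive role $t_v$ for each vertex and a concept name $P_e$ for each edge. Let $Q_H$ ask for elements $x_e\in P_e$ with $t_v(x_e,x_{e'})$ whenever $v\in e\cap e'$. As a cover OMQ, it has one colour and one state $s_v$ per vertex, with loops on $t_v$ and $t_v^-$.

Let $E$ contain a $P_e$-fact whose $s_v$-entry is $v$ for all $v\in e$, and a $t_v$-fact whose two $s_v$-entries are $v$. All other entries are fresh. Then $E\models q$, and $E\to D^\sharp$ whenever $D\models Q_H$. Hence $w(Q_H)\le\max(2,\lceil\mathrm{subw}(H)\rceil)$.

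Tree width behaves differently. Let $D\models Q_H$ map to the canonical database of the CQ. The $t_v$-runs of a match form a connected set of constants, all lying over edges that contain $v$. So a tree decomposition of $D$ of width $k$ yields one of $H$ whose bags are covered by $k+1$ edges. There are classes of bounded submodular width that have no such decompositions for any fixed $k$ [24]. The corresponding OMQs are FPT by Theorem 6 below, although their witnessing databases need unbounded tree width. ∎

For path-free OMQs we have $D^\sharp=D$, and Definition 1 gives the familiar notion. The following is the analogue of Corollary 1 in [1].

**Theorem 3.** *Let $Q$ be a path-free cover OMQ and $k\ge2$. Then $w(Q)\le k$ if and only if $Q$ is equivalent to a path-free cover OMQ all of whose CQs have submodular width at most $k$.*

## IV. Fixed-Parameter Tractability

Our main result is the following.

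**Theorem 4.** *Assume ETH. For every class $\mathbf Q$ of Boolean cover OMQs, the following are equivalent:*

1. *$\mathsf p$-EVALUATION$(\mathbf Q)$ is in FPT;*
2. *there is a $c$ such that each $Q\in\mathbf Q$ can be evaluated in time $O(|D|^c)$;*
3. *every $Q\in\mathbf Q$ has PTime data complexity, and $w$ is bounded on $\mathbf Q$.*

We state the two main directions separately. Neither uses a complexity assumption.

**Theorem 5.** *Let $Q$ be a Boolean cover OMQ with $w(Q)>k\ge2$. Then there is a hypergraph $H$ with $\mathrm{subw}(H)>k$ such that $\mathrm{CSP}(H)$ reduces in quadratic time to the evaluation of $Q$.*

**Theorem 6.** *There is an algorithm that, given a Boolean cover OMQ $Q$, a number $k$ and a database $D$, runs in time $f(|Q|,k)\cdot|D|^{O(k)}$ for a computable $f$. It decides whether $D\models Q$, provided that $w(Q)\le k$ and $Q$ is not coNP-hard in data complexity.*

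In Theorem 4, '1 ⇒ 2' is trivial, and '2 ⇒ 3' follows from Theorems 5 and 1. Since ETH implies PTime ≠ NP, '3 ⇒ 1' follows from Theorem 6. Proposition 1 and Theorem 3 now give the first corollary, and $w(Q)\le m+2$ gives the second.

**Corollary 1.** *Assume ETH. Theorem 4 holds for classes of Boolean OMQs from $(\mathcal{SHI},\mathrm{UCQ})$ and $(\mathrm{GNFO},\mathrm{UCQ})$, with $w$ applied to their translations. For GNFO, bounded $w$ means equivalence to path-free cover OMQs with CQs of bounded submodular width. If the arity of the data schemas is bounded, this is the same as bounded tree width.*

**Corollary 2.** *The data complexity of every Boolean cover OMQ is in PTime or coNP-complete.*

The rest of this section proves Theorem 5. The construction in Part A is also used for Theorem 6.

### A. The Construction of the Database

Fix $Q$ and $D$. We call the members of $\Pi=\mathrm{dom}(D^\sharp)$ *sorts*. The *region* $\mathrm{reg}(\pi)$ is $\{a\}$ if $\pi$ is a constant $a$. If $\pi$ is an SCC, it is the set of constants that occur in $\pi$. Put
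$$\lambda(\pi)=\{\pi'\in\Pi:\mathrm{reg}(\pi)\subseteq\mathrm{reg}(\pi')\}.$$
Then $\lambda(a)$ is the set of entries of $a^\sharp$, and $\pi'\in\lambda(\pi)$ implies $\lambda(\pi')\subseteq\lambda(\pi)$. We extend $\lambda$ to sets and to facts by taking unions.

***Hubs.*** We extend $D$ to a database $D^*$. For every SCC $p$ that contains an arc, choose $(a_p,s_p)\in p$ and add a fresh constant $h_p$, the *hub* of $p$. For every $(a,s)\in p$, choose a walk inside $p$ from $(a,s)$ to $(a_p,s_p)$, and another one back. We require each walk to consist of $|Q|(|\Pi|+1)+2$ non-empty *laps*, each of which visits all of $p$. For each walk, add a path with fresh inner constants between $a$ and $h_p$ that spells the same roles. These paths are the *connectors* of $p$ at $a$.

The database $D^*$ is computable in polynomial time, and $D\subseteq D^*\to D$. So $D^*\models Q$ if and only if $D\models Q$. Put $\lambda(h_p)=\lambda(p)$, and $\lambda(d)=\lambda(a)$ for the inner constants $d$ of connectors at $a$. Every fact $f$ of such a connector then has $\lambda(f)=\lambda(a)$.

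***Complexes.*** A *complex* $X$ is a finite simplicial complex, including the empty face, whose vertices have sorts in $\Pi$. The vertices of a face must have distinct sorts. The *sort of a face* $y$ is the set of these, and $y|_e$ is the subface of sort $e$. A *map* of complexes preserves sorts and faces. We write $X[Z]$ for the subcomplex induced by a vertex set $Z$.

A downward closed family $K$ of subsets of $\Pi$ is itself a complex. We say that $X$ is *over* $K$ if the sorts of its faces are in $K$. Let $K_0$ consist of all subsets of the sets $\lambda(f)$ with $f\in D$.

Every complex $X$ defines a database $\Delta(X)$. For each fact $f$ of $D^*$ and each face $y$ of sort $\lambda(f)$, it contains the copy of $f$ in which every constant $d$ is replaced by $(d,y|_{\lambda(d)})$. Constants $(a,y)$ with $a\in\mathrm{dom}(D)$ are called *proper*.

Maps of complexes induce homomorphisms. We have $\Delta(K_0)\cong D^*$ and $\Delta(X)\to D^*\to D$. A colouring $\gamma$ of $D$ thus pulls back to a coloured database $\Delta^\gamma(X)$.

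The purpose of the hubs is to make matches local.

**Lemma 2.** *There is an $N\ge1$, depending only on $Q$ and $D$, with the following property. If a colouring of $\Delta(X)$ satisfies $q$, then so does its restriction to $\Delta(X')$ for some subcomplex $X'$ generated by at most $N$ faces.*

*Proof.* A fact or a copy of a connector comes from a single face. So it suffices to replace each run by one that uses boundedly many connectors and boundedly many other facts. The run projects to the configuration graph of $D$. It splits into at most $|\Pi|$ segments, each inside one SCC, joined by single steps. Consider a non-empty segment inside $p$.

We claim that all proper constants $(a,y)$ on it have the same subface $y|_{\lambda(p)}$. This subface exists because $\lambda(p)\subseteq\lambda(a)$. Consider two consecutive visits to distinct proper constants. If they are joined by a copy of a fact of $D$, the claim is clear. Otherwise the segment traverses a whole connector of some SCC $p'$, and both constants are attached to the same copy of $h_{p'}$. The traversal shows $\mathrm{reg}(p')\subseteq\mathrm{reg}(p)$. Hence $\lambda(p)\subseteq\lambda(p')$, and the claim follows.

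The part between the first and the last proper visit can thus be replaced by two connectors through one copy of $h_p$. Each remaining part stays in the connectors around a single copy of a hub. After removing repeated configurations, it visits that hub $O(|Q|)$ times and so uses $O(|Q|)$ connectors. ∎

The connectors are long enough that they can be cut without destroying a match.

**Lemma 3.** *Let $S$ be a complex over $K_0$ with $\Delta^\gamma(S)\models q$. Then there is a $\sharp$-database $E$ with $E\models q$, $E\to(D^\gamma)^\sharp$ and $\mathrm{subw}(E)\le\max(2,\mathrm{subw}(S))$.*

*Proof.* Fix a match and its runs, and consider a copy of a connector of $p$. Call a junction between two laps *bad* if it is the image of a variable, or if some run visits it while its projection is in an SCC $\pi\notin\lambda(p)$.

A run cannot visit two junctions of this copy in the same such $\pi$. It would traverse a whole lap inside $\pi$, which gives $\mathrm{reg}(p)\subseteq\mathrm{reg}(\pi)$. So at most $|Q|(|\Pi|+1)$ junctions are bad. Choose a junction that is not bad and split it into two constants, one for each incident fact. Do this in every copy of a connector.

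Now replace each constant $x$, lying over $a\in\mathrm{dom}(D)$ and carrying the face $y$, by a copy of the block $a^\sharp$.

- If $x$ is proper, each entry $\pi$ becomes the vertex of $y$ of sort $\pi$.
- If $x$ is a hub of $p$ or lies inside a connector of $p$, this is done only for $\pi\in\lambda(p)$. The other entries become fresh.

Finally, add *guards*. For every face $z$ of $S$ and every $f\in D$ such that $\lambda(f)$ contains the sort of $z$, add a copy of $f^\sharp$ with colour $\gamma(f)$. It uses the vertices of $z$ for their sorts and is fresh elsewhere.

The result $E$ maps to $(D^\gamma)^\sharp$. The match survives, since runs cross split junctions only at entries shared by the two halves.

Let $b$ be a polymatroid on $E$ that is at most 1 on facts. Because of the guards, it is at most 1 on the faces of $S$. Take a tree decomposition of $S$ with $b\le\mathrm{subw}(S)$ on all bags, and attach a leaf for each guard. The facts from connectors form trees. Each tree hangs from a proper constant or is centred at a hub, and it meets $S$ only in the face $y$ of that constant. Decompose it using bags that consist of $y$ and one fact or one block. These bags have $b\le2$. ∎

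### B. The Reduction and its Correctness

*Proof of Theorem 5.* Choose $D$ with $D\models Q$ and $D\not\models Q^k$, and a colouring $\gamma$ that witnesses the latter. Call a complex $X$ over $K_0$ *positive* if $\Delta(X)\models Q$. The complex $K_0$ is positive. Call a complex *small* if it has at most $N|\Pi|$ vertices. Up to isomorphism there are finitely many small complexes, so we can minimize twice.

- Choose a positive $X_1$ for which the set of small complexes that map to $X_1$ is minimal.
- Choose a positive $X_2$ and a map $\rho:X_2\to X_1$ for which the set of maps $S\to X_1$, with $S$ small, that factor through $\rho$ is minimal.

Since $X_1$ is positive, $\Delta^\gamma(X_1)\models q$. Choose a vertex set $Z$ with $\Delta^\gamma(X_1[Z])\models q$, with as few vertices as possible and, subject to that, with as many faces as possible. By Lemma 2, $X_1[Z]$ is small. By the choice of $X_1$, it maps to $X_2$.

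Compose this map with $\rho$ to obtain $g:X_1[Z]\to X_1$. Then $\Delta^\gamma(X_1[g(Z)])\models q$. By the choice of $Z$, the map $g$ is an isomorphism onto $X_1[g(Z)]$. Replace $Z$ by $g(Z)$ and put $S=X_1[Z]$. The inclusion of $S$ in $X_1$ now factors through $\rho$. The choice of $X_2$ gives:

(†) for every positive $X$ and every map $X\to X_2$, the inclusion of $S$ factors through $X\to X_2\to X_1$.

By Lemma 3 and the choice of $\gamma$, we have $\mathrm{subw}(S)>k$. Let $H$ consist of the maximal faces of $S$.

Let $J$ be an instance of $\mathrm{CSP}(H)$, without loss of generality with non-empty relations. We build a complex $X$. For a face $y$ of $X_2$, the set $z=\rho(y)\cap Z$ is a face of $S$. Take any edge $z'\supseteq z$ of $H$ and any $\alpha\in J_{z'}$. Put into $X$ the copy of $y$ in which each vertex $x$ with $\rho(x)\in Z$ is replaced by $(x,\alpha(\rho(x)))$. Then $X$ has $O(|J|)$ faces and projects to $X_2$. The database $\Delta(X)$ is computable in quadratic time.

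A solution of $J$ gives a map $X_2\to X$, so $\Delta(X)\models Q$. Conversely, suppose $\Delta(X)\models Q$. Then (†) lifts $S$ to $X$. The lift assigns a value to every vertex of $Z$, and it sends each edge $z'$ to a face that carries a tuple of $J_{z'}$. This is a solution of $J$. ∎

## V. The Evaluation Algorithm

We now prove Theorem 6, up to a hardness theorem that is proved in Section VI.

### A. Bags for All Queries at Once

The databases $E$ in Definition 1 can be arbitrarily large, so we cannot run Marx's algorithm on each of them. Instead, we construct one polymatroid on the data.

**Lemma 4.** *Given $k$ and a hypergraph $H$ with edges of size at most $r$, one can compute in time $f(r,k)\cdot|H|^{O(k)}$ a family $\mathcal F$ of vertex sets of size $O(rk)$ that contains all edges and has the following property. If $\mathrm{subw}(G)\le k$ and $h:V(G)\to V(H)$ maps every edge into an edge, then $G$ has a tree decomposition with $h(B)\in\mathcal F$ for all bags $B$.*

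*Proof.* Put $c=3k+1$, $t=2rc$, $L=2t$ and $\delta=2^{-3L-5}$. Let $n$ be the maximum of $\delta^{-2tr}$ and the number of edges. We maintain integer weights $\omega(Z)$ on sets of size at most $L$, and write
$$\mu(W)=\sum_{Z\supseteq W}\omega(Z).$$
Initially $\omega$ is $n^{2c+1}$ on edges and 0 elsewhere. As long as there are $X,Y$ with $|X\cup Y|\le L$ and $\mu(X),\mu(Y)>0$ such that
$$v:=\delta\,\frac{\mu(X)\mu(Y)}{\mu(X\cap Y)}\quad\text{satisfies}\quad v\ge1\ \text{ and }\ v>\mu(X\cup Y),$$
set $\omega(X\cup Y)=\lfloor2v\rfloor$. This strictly increases the weight. At the end, output $\mathcal F=\{Z:\mu(Z)>0\}$.

*The total weight $\mu(\emptyset)$ never exceeds $2n^{2c+2}$.* At any moment, charge each updated set to the pair $(X,Y)$ of its last update. Distinct sets have distinct pairs. Group the pairs by $W=X\cap Y$ and by $j=\lfloor\log_2\mu(W)\rfloor$ at the time of the update.

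Just before the last update in a group, $\sum_{X\supseteq W}\mu(X)\le2^L\mu(W)<2^{L+j+1}$. Since $\mu$ only grows, the group carries weight at most
$$2\delta\cdot2^{2(L+j+1)}/2^j=\delta\,2^{2L+3+j}.$$
Summing over $j$ gives at most $\delta2^{2L+4}\mu(W)$ for the current $\mu$. Summing over $W$ gives at most $\delta2^{3L+4}\mu(\emptyset)=\mu(\emptyset)/2$. Hence $\mu(\emptyset)\le n^{2c+2}+\mu(\emptyset)/2$, as claimed. This bounds the number of updates and the running time.

*A polymatroid.* Let $\varphi(i)=\frac ir(1-\frac i{4t})$. This function increases on $[0,L]$, with $\varphi(r)\le1$ and $\varphi(t)\ge c$. Define
$$b(Z)=\min\Big\{c,\ \log_n\frac{\mu(\emptyset)}{\mu(Z)}+\varphi(|Z|)\Big\}$$
for $Z\in\mathcal F$, and $b(Z)=c$ otherwise. Then $b$ is monotone, $b(\emptyset)=0$, and $b\le3$ on edges.

By monotonicity, submodularity needs checking only for incomparable $X,Y$ with $b(X),b(Y)<c$. Then $|X|,|Y|<t$ and $v\ge\delta\mu(\emptyset)n^{-2c}\ge\delta n\ge1$. As the process has stopped, $\mu(X\cup Y)\ge v$. So the logarithmic terms violate the submodular inequality by at most $\log_n(1/\delta)\le1/(2tr)$. The terms in $\varphi$ satisfy it with slack $|X\setminus Y|\,|Y\setminus X|/(2tr)$, which is at least as much.

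Finally, $B\mapsto b(h(B))/3$ is a polymatroid on $G$ that is at most 1 on edges. So some tree decomposition has $b(h(B))\le3k<c$ on all bags. Then $h(B)\in\mathcal F$. ∎

### B. From OMQs to Templates

A *template* $T$ over a downward closed family $K$ consists of finite sets $T_e$ for $e\in K$, with restriction maps $\tau\mapsto\tau|_{e'}$ from $T_e$ to $T_{e'}$ for $e'\subseteq e$. These maps compose, and are the identity for $e'=e$. A *labelling* of a complex $X$ over $K$ assigns a member of $T_e$ to each face of sort $e$, compatibly with restriction. Maps of labelled complexes must preserve labels.

Finding a labelling of $K$ itself is a multisorted CSP instance. Its polymorphisms are the families $F_e:T_e^n\to T_e$ that commute with restriction. We call them polymorphisms of $T$.

A *tree extension* of a complex is obtained by repeatedly adding a face, with its subfaces, that meets the vertices already present in an existing face. A complex is *acyclic* if it is a tree extension of $\{\emptyset\}$. Equivalently, it has a tree decomposition whose bags are faces. It is then a tree extension of each of its faces.

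Given $Q$, $k$ and $D$, apply Lemma 4 to $D^\sharp$. Let $K\supseteq K_0$ consist of all subsets of the sets $\lambda(Z)$ with $Z\in\mathcal F$. For $e\in K$, let $D^*_e$ consist of the facts $f\in D^*$ with $\lambda(f)\subseteq e$. The *ports* of $e$ are the constants of $D$ and the hubs $d$ with $\lambda(d)\subseteq e$. There are at most $|e|$ of them.

Let $T_e$ be the set of types that the ports have in countermodels containing a colouring of $D^*_e$. Restriction forgets ports. The sizes of $e$ and $T_e$ are bounded in terms of $|Q|$ and $k$.

**Lemma 5.** *The template $T$ can be computed in time $f(|Q|,k)\cdot|D|^{O(k)}$.*

*Proof.* A realizable type $\tau$ has a realization of computably bounded tree width. To obtain it from any realization, copy one match of each query in $\tau$, using fresh constants for the quantified variables and a fresh path for each run. Having type $\tau$ is definable in monadic second-order logic, whose satisfiability on bounded tree width is decidable [21]. So we can list the realizable types, each with a realization $M$, independently of $D$.

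Now $\tau\in T_e$ if and only if $M$ is a countermodel and some colouring of $D^*_e$, glued to $M$ at the ports, leaves the type unchanged. The 'only if' direction follows from Lemma 1. This is a monadic second-order property, with quantification over sets of facts. The structure has bounded tree width, since $D^*_e$ minus its ports is a union of paths. Courcelle's theorem [21] applies. ∎

For each $\tau\in T_e$, fix a witnessing countermodel $M_\tau$ and a colouring $\gamma_\tau$ of $D^*_e$ contained in it. A labelling $\ell$ of $X$ then colours $\Delta(X)$: the copy of $f$ at the face $y$ gets the colour $\gamma_{\ell(y)}(f)$. Call the result $\Delta^\ell(X)$. Maps of labelled complexes induce homomorphisms between these coloured databases.

**Lemma 6.** *If $U$ is acyclic, then $\Delta^\ell(U)$ is a countermodel for every labelling $\ell$.*

*Proof.* List all faces of $U$ so that each meets the union of the earlier ones inside a single earlier face. In this order, glue together copies of the $M_{\ell(y)}$, identifying only their common ports. By Lemma 1 and induction, the union is a countermodel in which the ports of each $y$ have type $\ell(y)$. It receives a homomorphism from $\Delta^\ell(U)$, which sends each fact and each connector into the copy for its own face. ∎

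**Lemma 7.** *Let $w(Q)\le k$. Then $D\not\models Q$ if and only if $K$ has a labelling.*

*Proof.* If $D\not\models Q$, some colouring of $D^*$ is a countermodel. The types in it label $K$.

Conversely, let $\ell$ label $K$, and put $\gamma(f)=\gamma_{\ell(\lambda(f))}(f)$ for $f\in D$. Suppose that $D\models Q$. Then there are $E\models q$ with $\mathrm{subw}(E)\le k$ and a homomorphism $h:E\to(D^\gamma)^\sharp$. Lemma 4 gives a tree decomposition $(B_t)_t$ of $E$ with $e_t:=\lambda(h(B_t))\in K$.

Let $U$ have one vertex of sort $\pi$ for each connected component of $\{t:\pi\in e_t\}$. Each node $t$ contributes a face $y_t$ of sort $e_t$. Then $U$ is acyclic. Label each face of sort $e$ by $\ell(e)$.

For a constant $x$ of $E$, the face $y_t|_{\lambda(h(x))}$ is the same for all $t$ with $x\in B_t$. Call it $y(x)$. Send each block with first entry $x$ to the proper constant $(h(x),y(x))$. This maps the facts of $E$ to facts of $\Delta^\ell(U)$.

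Suppose that two blocks satisfy $u[s]=v[s']$, and let $p=h(u[s])$. Their images have the same subface of sort $\lambda(p)$. If $p$ contains an arc, two connectors provide a run from the image of $u$ in state $s$ to the image of $v$ in state $s'$. Otherwise $p=\{(a,s)\}$ and $\lambda(p)=\lambda(a)$, so the images and the states coincide.

Every jump can therefore be realized, and $\Delta^\ell(U)\models q$. This contradicts Lemma 6. ∎

### C. Solving the Instance

A labelled complex is *$N$-sparse* if each subcomplex generated by at most $N$ faces maps to an acyclic labelled complex.

**Theorem 7.** *Let $T$ be any template over $K$ without a Siggers polymorphism, and let $N\ge1$. It is NP-hard to distinguish complexes over $K$ that have an $N$-sparse labelling from those that have no labelling.*

*Proof of Theorem 6.* The algorithm computes $T$, runs the algorithm of Theorem 2 on the instance that asks for a labelling of $K$, and answers according to Lemma 7. The time bound follows from Lemmas 4 and 5. It remains to show that $Q$ is coNP-hard if, for some $D$, the template $T$ has no Siggers polymorphism.

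Fix such a $D$, take $N$ from Lemma 2, and compose Theorem 7 with $X\mapsto\Delta(X)$. If $\Delta(X)\not\models Q$, then the types in a countermodel label $X$. Conversely, let $\ell$ be an $N$-sparse labelling of $X$. A match of $q$ in $\Delta^\ell(X)$ would, by Lemma 2, give a match in $\Delta^{\ell'}(U)$ for an acyclic labelled complex $(U,\ell')$. Lemma 6 excludes this, so $\Delta(X)\not\models Q$. ∎

## VI. Hardness on Sparse Complexes

This section proves Theorem 7. It does not refer to OMQs. We fix $N$ and say *sparse* for $N$-sparse.

We discard the sorts with $T_e=\emptyset$ and replace $T$ by a smallest retract. This affects neither the existence of labellings on the remaining sorts nor the absence of a Siggers polymorphism. So every unary polymorphism of $T$ is an automorphism.

### A. Free Extensions and a Ramsey Lemma

A labelled complex $B'\supseteq B$ is *free over* $B$ if each subcomplex generated by at most $N$ faces maps to a tree extension of $B$ by a map that fixes the vertices of $B$. Sparse thus means free over $\{\emptyset\}$. A *cone with apex $a$* is a complex in which $y\cup a$ is a face for every face $y$.

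**Lemma 8.**

1. *If $B'$ is free over $B$, and $W\supseteq B$ shares only the vertices of $B$ with $B'$, then $W\cup B'$ is free over $W$.*
2. *Freeness is transitive. In particular, a free extension of a sparse complex is sparse.*
3. *Gluing two sparse complexes along a face gives a sparse complex.*
4. *A sparse cone is free over its apex.*

*Proof.* Point 1 is immediate.

For Point 2, let $B''$ be free over $B'$, and $B'$ over $B$. Map $N$ faces of $B''$ to a tree extension of $B'$. Each image lies in $B'$ or in a tree attached along one face of $B'$. This selects at most $N$ faces of $B'$. Map them to a tree extension of $B$, and reattach the trees.

For Point 3, suppose that the $N$ faces do not all lie on one side. Then each side has at most $N$ of them even after the common face is added. Map both sides to acyclic complexes and glue these.

For Point 4, enlarge the faces so that they contain the apex, and root the acyclic complex at its image. ∎

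The next lemma holds for any template. It is a variant of the iterated partite construction of [16].

**Lemma 9.** *Let $\mathcal G$ be a class of labelled cones with apex $a$. Suppose that it contains every cone that maps to a member, and that it is closed under gluing along faces that contain $a$. For all $B\in\mathcal G$ and all $n,r$, there is a labelled cone $X$ such that*

1. *every subcomplex induced by $a$ and at most $n$ further vertices is in $\mathcal G$;*
2. *for every $r$-colouring of the faces of $X$ that contain $a$, there is an injective map $B\to X$ under which the colour of such a face depends only on its label.*

*Proof.* Delete the apex and give $y$ the label of $y\cup a$. We may then assume $a=\emptyset$. We use induction on $n$.

For $n=0$, view the labels as relations, and order the vertices of $B$ compatibly with a fixed order of the sorts. The Nešetřil–Rödl theorem [17] states that finite ordered relational structures form a Ramsey class under induced embeddings. Apply it once for each label, and keep only the faces that lie in induced copies of $B$.

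Let $X$ work for $n-1$. We build complexes $P$ with maps $\rho:P\to X$. The first is a disjoint union of copies of $B$, one for each map $B\to X$. We then process, one at a time, the faces $y$ of $X$ in the image of $\rho$.

Let $\Sigma$ be the set of faces of $P$ that are mapped onto $y$, and let $P_y=P[\rho^{-1}(y)]$. By the Hales–Jewett theorem, there is a $d$ such that every $r$-colouring of $\Sigma^d$ has a monochromatic combinatorial line.

Form the power $P_y^d$. Its vertices are the $d$-tuples of vertices with a common image under $\rho$. Its faces are the sets of tuples with distinct images that form a face in every coordinate. They are labelled through $\rho$. The faces mapped onto $y$ are then the words in $\Sigma^d$. Each line gives an *induced* copy of $P_y$: send $v$ to the tuple that has $v$ in the moving coordinates and the corresponding vertex of the fixed letter elsewhere. The new $P$ is $P_y^d$ with a fresh copy of the old $P$ attached along each line. These copies are induced as well.

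For Point 2, go backwards through the construction. We find a copy of the first $P$ in which the colour of a face depends only on its image in $X$. Point 2 for $X$ then selects a copy of $B$.

Point 1 holds for the first $P$, and we check that each step preserves it. Let $Z$ be a set of at most $n$ vertices.

- If $|\rho(Z)|<n$, map to $X[\rho(Z)]\in\mathcal G$.
- If $Z$ lies in one copy of the old $P$, use that this copy is induced.
- If $Z$ lies in $P_y^d$, map to the single face $y$, which maps to $B$.

In the remaining case, some copy of the old $P$ has a vertex in $Z\setminus P_y^d$. Let $Z_1$ be the part of $Z$ in this copy, and let $Z_2$ be $Z$ without the vertices of this copy outside $P_y^d$. Both are proper subsets of $Z$. Every face inside $Z$ lies in one of them, and $\rho(Z_1\cap Z_2)\subseteq y$. So $P[Z]$ maps to the result of gluing $X[\rho(Z_1)]$ and $X[\rho(Z_2)]$ along a face, which is in $\mathcal G$. ∎

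For the class of sparse cones and $n=N|\Pi|$, the cone $X$ is sparse. We call it a *Ramsey cone* for $B$.

### B. Forcing Labels

Labels cannot in general be forced exactly, since $T$ may have local symmetries. A *switch at a face $y$* applies an automorphism of $T$ to the labels of all faces that contain $y$. The automorphism must be the identity on $T_e$ unless $e$ contains the sort of $y$. A switch turns labellings into labellings. Switches extend to larger complexes and restrict to subcomplexes.

To *renew* a set $U$ of vertices of one sort in a labelled complex, add a twin $u'$ for each $u\in U$. For each face $y\ni u$, add the face $y-u+u'$ with the same label. The copy of the complex that uses the twins in place of $U$ is the next *stage*. Identifying twins is a map, which we call *folding*.

**Lemma 10.** *Let $B_0$ be a sparse cone with apex $a$. There is a polynomial-time construction that takes a labelled cone $B$ with a map to $B_0$, and returns a cone $B^+$ of size $O(|B|)$ that is free over $B$, together with an extension $B^+\to B_0^+$ of the map. It has the following property.*

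*If a labelling $\ell$ of $B^+$ agrees with the given labels on all faces that do not contain $a$, then its restriction to $B$ can be turned into the given labelling by switches at faces that contain $a$.*

*Proof.* We use downward induction on $|a|$.

*The telescope.* Starting from the stage $B$, we perform $N+1$ rounds, and we do the same in parallel for $B_0$. A round goes through the vertices $u_0\notin a$ that the stage of $B_0$ has at the beginning of the round.

For each $u_0$, let $U$ be its preimage in the current stage of $B$. For $u\in U$, the star $\mathrm{St}(u)=\{y:y\cup\{u\}\text{ is a face}\}$ of that stage is a cone with apex $a\cup\{u\}$. It maps to $\mathrm{St}(u_0)$. Attach $\mathrm{St}(u)^+$, which exists by induction, for every $u\in U$. Then renew $U$.

The *telescope* is the union of everything constructed. It folds onto its last stage $C$. Up to renaming twins, $C$ is free over $B$ by Lemma 8. For the same reason, all stages of $B_0$ are sparse, including the last one, $C_0$. The number of steps depends only on $B_0$, and each step increases the size by a constant factor. Say that the vertices of $B$ are created in round 0. Then:

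(∗) a face that first appears in round $i$ contains, apart from $a$, only vertices created in rounds $i-1$ and $i$.

*The cone $B^+$.* Let $a$ have sort $A$ and label $\alpha$. Let $I$ be the acyclic cone with a separate face for each label $\tau$ with $\tau|_A=\alpha$. Let $X$ be a Ramsey cone for $C_0\cup I$, glued along $a$, with the labels of $T$ as colours.

For each injective map $g:C_0\to X$, take a copy of the telescope. Identify its first stage with $B$, and its last stage with its image under $C\to C_0\to X$. Faces that become equal have the same label, because the telescope folds into $X$. Together with $X$, this is $B^+$. It maps to $B_0^+$.

*Freeness.* Given $N$ faces, choose a round in which none of them first appears. By (∗), the earlier faces share only vertices of $a$ with the later faces and with $X$. The earlier faces fold into a free extension of $B$. The others fold into $X$, which is free over $a$. The two resulting maps combine.

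*Forcing.* By the choice of $X$, there is a copy of $C_0\cup I$ on which $\ell$ is a function $\phi$ of the given label. Extend $\phi$ by the identity to all other labels. It commutes with restriction, and it is the identity on sorts that do not contain $A$. So it is an automorphism. Switch at $a$ with $\phi^{-1}$, and pull $\ell$ back to the telescope attached to this copy of $C_0$. Now $\ell$ is *correct*, that is, equal to the given labelling, on the last stage.

We go backwards through the steps. Suppose that $\ell$ is correct on the stage obtained by renewing $U$, and let $u\in U$. The faces of $\mathrm{St}(u)^+$ without $u$ belong to that stage. The faces without $a$ have never been changed. So $\ell$ is correct on all faces of $\mathrm{St}(u)^+$ that do not contain $a\cup\{u\}$. By induction, switches at faces containing $a\cup\{u\}$ make it correct on $\mathrm{St}(u)$. They affect only faces that contain $u$. Doing this for all $u\in U$ makes $\ell$ correct on the previous stage. Eventually we reach $B$. ∎

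### C. An Invariant of Polymorphisms

For $A\in K$, $\alpha\in T_A$ and $e\supseteq A$, let $T^\alpha_e=\{\tau\in T_e:\tau|_A=\alpha\}$. Let $\mathcal P(\alpha)$ consist of the families $F=(F_e)_{e\supseteq A}$ of operations on the sets $T^\alpha_e$, of a common arity, such that

- $F$ commutes with restriction to sorts that contain $A$, and
- if all arguments of $F_e$ have the same restriction to some $e'\subseteq e$, then the value has that restriction too.

In the second condition, $e'$ need not contain $A$. The set $\mathcal P(\alpha)$ is an idempotent clone. It acts on the product of the non-empty sets $T_e^\alpha$.

Fix a prime $p>\prod_e|T_e|$. Call a $p$-ary operation *cyclic* if it is invariant under rotating its arguments. We use two facts about an idempotent clone on fewer than $p$ elements. If it has a cyclic operation, it has a Siggers operation [19]. If it has none, it has an *index function* $\xi$ [18], [26]. This assigns an argument position to every operation, assigns $i$ to the $i$-th projection, and satisfies
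$$\xi(F(G_1,\dots,G_n))=\xi(G_{\xi(F)}).$$

**Lemma 11.** *There are $A$, $\alpha\in T_A$ and an index function $\xi$ on $\mathcal P(\alpha)$ with the following property. If $v\in\Pi\setminus A$, and $F,F'$ agree on all sorts that do not contain $v$, then $\xi(F)=\xi(F')$.*

*Proof.* Suppose that, for some $A$, every $\mathcal P(\alpha)$ with $\alpha\in T_A$ has a cyclic operation. These combine into one cyclic family on the full sets $T_e$, $e\supseteq A$, that satisfies the two conditions above. On arguments whose restrictions to $A$ are not all equal, we return one of the arguments. Its position is chosen from those restrictions, compatibly with rotation. This is possible because $p$ is prime.

For $A=\emptyset$, this would give $T$ a Siggers polymorphism. So we can choose $A$ maximal such that some $\mathcal P(\alpha)$ has no cyclic operation. Let $\xi$ be an index function on it.

Suppose that $F,F',v$ violate the claim. Then $A\cup\{v\}\in K$. By maximality, there is a cyclic family $g$ as above on the sorts containing $A\cup\{v\}$. Identifying arguments in $F$ and $F'$ gives binary operations $b_1,b_2$ with $\xi(b_i)=i$ that agree on the sorts without $v$. For $i\le p$, let
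$$F_i=c_1(x_1,c_2(x_2,\dots c_{p-1}(x_{p-1},x_p)\dots)),$$
where $c_j=b_1$ if $j=i$, and $c_j=b_2$ otherwise. Then $\xi(F_i)=i$. On the sorts without $v$, all $F_i$ equal one operation $G$.

Define $\theta(H)=H(F_2,\dots,F_p,F_1)$ on the finitely many $p$-ary members of $\mathcal P(\alpha)$. This map adds 1 to $\xi$ modulo $p$. By idempotence, each $\theta(H)$ equals $G$ on the sorts without $v$. Take a periodic point $H$ of $\theta$ whose period $n$ is least possible. Then $p$ divides $n$.

Put $H_j=\theta^{jn/p}(H)$. Let $H'$ be $g(H_0,\dots,H_{p-1})$ on the sorts with $v$, and $G$ on the others. The two conditions on $g$ give $H'\in\mathcal P(\alpha)$. Since $g$ is cyclic, $\theta^{n/p}(H')=H'$. This contradicts the choice of $n$. ∎

### D. The Reduction

*Proof of Theorem 7.* We reduce from positive 1-in-3-SAT. Take $A,\alpha,\xi$ from Lemma 11.

*Gadgets.* We use cones labelled by $n$-tuples of labels, whose apex $a$ has the label $(\alpha,\dots,\alpha)$. A face is *constant* if all components of its label are equal. An ordinary labelling of such a cone is *faithful* if it gives each constant face that common value.

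Let $I_n$ be the acyclic cone with a separate face for every tuple in every $(T^\alpha_e)^n$. A faithful labelling of $I_n$ that depends only on the tuples is a member of $\mathcal P(\alpha)$.

Let $d=(N+1)|\Pi\setminus A|$. Let $Y$ be a Ramsey cone for $I_2$, with $(d+1)$-tuples of labels as colours. A *cylinder* arises from $Y$ in $N+1$ rounds. Each round renews, for each $v\notin A$ in turn, all vertices of sort $v$. The stages $Y_0,\dots,Y_d$ are copies of $Y$, and (∗) holds.

For $i\le3$, let $Y^i$ be $Y$ with each pair $(\tau,\tau')$ replaced by the triple that has $\tau'$ in position $i$ and $\tau$ elsewhere. Let $Z$ be a Ramsey cone for $I_3\cup Y^1\cup Y^2\cup Y^3$, glued along $a$, with labels as colours.

*The instance.* Take a copy $Z_\kappa$ of $Z$ for each clause $\kappa$, and glue the copies along $a$. Suppose that a variable occurs at position $i$ of $\kappa$ and at position $i'$ of $\kappa'$. For all injective maps $Y^i\to Z_\kappa$ and $Y^{i'}\to Z_{\kappa'}$, add a cylinder whose ends $Y_0$ and $Y_d$ are identified with their images. Call the result $W$. Its constant faces form a labelled subcomplex $B$.

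The cylinders have the following *folding property*. Given $N$ faces, choose a round in which none of them first appears. Fold the earlier part of each cylinder to $Y_0$ and the later part to $Y_d$. By (∗), this maps the $N$ faces into the union of the $Z_\kappa$.

Let $W_0$ consist of a single copy of $Z$, with one cylinder for each possible pair of attaching maps. Let $B_0$ be its constant part. Then $B$ maps to $B_0$. The complex $B_0$ does not depend on the input, and it is sparse by the folding property. Apply Lemma 10 with the empty apex, and output $W\cup B^+$ without its labels. This takes polynomial time.

*Completeness.* Take a satisfying assignment. In $Z_\kappa$, select the component of each triple given by the true position of $\kappa$. In a cylinder, select the second component if its variable is true, and the first otherwise. These choices agree at the ends of the cylinders and extend the labelling of $B$. By the folding property and Lemma 8, $W$ is sparse, and then so is $W\cup B^+$.

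*Soundness.* Suppose that $W\cup B^+$ has a labelling. By Lemma 10, switches turn it into a faithful labelling $\ell$ of $W$. In each $Z_\kappa$, choose a copy of $I_3\cup Y^1\cup Y^2\cup Y^3$ on which $\ell$ is a function $F_\kappa$ of the triple. Then $F_\kappa\in\mathcal P(\alpha)$. Declare position $\xi(F_\kappa)$ of $\kappa$ true and the other two positions false.

Consider two occurrences $(\kappa,i)$ and $(\kappa',i')$ of a variable, and the cylinder between the chosen copies of $Y^i$ and $Y^{i'}$. Colour each face of $Y$ by its $d+1$ values under $\ell$ along this cylinder. The choice of $Y$ gives binary operations $G_0,\dots,G_d\in\mathcal P(\alpha)$. Consecutive ones agree on all sorts that do not contain the sort being renewed. So $\xi(G_0)=\xi(G_d)$ by Lemma 11.

Now $G_0(x,y)$ is $F_\kappa$ with $y$ in position $i$ and $x$ elsewhere. Hence $\xi(G_0)=2$ if and only if $\xi(F_\kappa)=i$. Likewise, $\xi(G_d)=2$ if and only if $\xi(F_{\kappa'})=i'$. The two occurrences therefore receive the same truth value, and we have a satisfying assignment. ∎

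## VII. Conclusion

For the Boolean OMQs studied here, and under ETH, there are exactly two obstacles to fixed-parameter tractability: a member that is coNP-hard, and unbounded semantic width. Disjunction, high arity and transitivity create no further obstacle when they occur together.

Several questions remain. We have not treated answer variables, nor the problem of deciding Point 3 of Theorem 4 for a given OMQ and a given bound. With path atoms, $w(Q)$ is defined from the presentation of $Q$. Theorem 4 shows, under ETH, that its boundedness is invariant under equivalence for classes with PTime data complexity, but an analogue of Theorem 3 would be preferable. Finally, our path atoms cannot see the colours. Allowing this would cover regular path queries under $\mathcal{ALC}$-ontologies. It will need new ideas, since the SCCs then depend on the model.

## Appendix

### Proofs for Section II

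*Proof of Proposition 1.* **GNFO.** By [7], the OMQ can be effectively translated into a frontier-guarded disjunctive Datalog program. This means that the variables of each head atom occur together in a body atom. A model of such a program remains a model when we delete the intensional facts whose arguments do not lie together in a database fact.

Let the colour of a fact list the intensional atoms that hold on its positions. Let $q$ describe two kinds of violation. The first is that two facts, possibly equal, disagree on a common tuple. The second is that a rule fails, where each intensional atom is read off a coloured fact that contains its arguments.

**$\mathcal{SHI}$.** Using fresh concept names, we may assume that the concept inclusions have the forms
$$A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j,\qquad A\sqsubseteq\exists r.B,\qquad A\sqcap\exists r.B\sqsubseteq\bot .$$
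Let $L_r$ consist of the subroles of $r$, including $r$, and of all non-empty words over the subroles of a transitive subrole of $r$. Then $r(a,b)$ follows from the role axioms exactly if some $L_r$-path leads from $a$ to $b$. The language $L_r$ is closed under taking non-empty subsequences.

Form $q'$ by adding to $q$ the violations of the third kind of inclusion, and replacing each role $r$ by $L_r$. A *premodel* is a possibly infinite interpretation that satisfies the first two kinds of inclusion but not $q'$. Then $D\not\models Q$ if and only if $D$ is contained in a premodel.

Types and Lemma 1 apply verbatim to premodels. Let $\Theta$ be the set of types of single elements in premodels, and fix a realization $M_\theta$ of each. The set $\Theta$ is computable, because UC2RPQ entailment is decidable for $\mathcal{ALCI}$ with nominals and regular role expressions [22].

We claim that $D\not\models Q$ if and only if there is a $\theta:\mathrm{dom}(D)\to\Theta$ such that $\theta(a)$ contains the concept facts at $a$ and
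$$D\cup\bigcup_aM_{\theta(a)}\not\models q',$$
where a separate copy of $M_{\theta(a)}$ is attached at each $a$. Such a union is a premodel. Conversely, take the types in a premodel that contains $D$, and apply Lemma 1 once for each $a$.

Consider a match of $q'$ in such a union. Each of its paths either stays in one $M_{\theta(a)}$ or uses a fact of $D$. In the second case, delete its excursions between facts of $D$. What remains is an initial part in one attached copy, a path in $D$, and a final part in one attached copy. So the existence of a match depends only on the types of at most $m$ constants and on the path atoms that hold between them in $D$. The finitely many combinations that produce a match can be listed from the types.

Now colour each fact by the types of its arguments. The new query is the disjunction of these combinations, of all disagreements between two facts about the type of a constant, and of all concept facts missing from the type of their argument. ∎

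### Proofs for Section III

*Proof of Theorem 3.* Let $w(Q)\le k$. Suppose that $E\models q$ and $\mathrm{subw}(E)\le k$. Let $Z$ be the image of a match, so $|Z|\le m$. In each fact separately, replace the constants outside $Z$ by fresh ones. Drop facts that repeat others up to their fresh constants.

The result maps to $E$ and satisfies $q$. It has submodular width at most $k$: given $b$, decompose $E$ for the polymatroid $B\mapsto b(B\cap Z)$, restrict the bags to $Z$, and add a leaf for each fact. Only finitely many results are possible. Their disjunction is the required query.

Conversely, let $Q$ be equivalent to a path-free $Q'$ whose CQs have submodular width at most $k$. Let $D\models Q$, and let $\gamma$ be a colouring of $D$. Here $\Pi=\mathrm{dom}(D)$, $D^*=D$, and the constants of $\Delta(X)$ are vertices of $X$. Let $\mathcal G$ consist of the complexes that map to a complex over $K_0$ of submodular width at most $k$. It is closed under gluing along faces.

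Consider a CQ of $Q'$ and a homomorphism $h$ from its uncoloured version to $D$. Identify two variables whenever they share an atom and have the same image. The atoms then generate a complex $B_h$, with sorts given by $h$. The identified classes are connected, so polymatroids pull back and tree decompositions push forward. Hence $B_h\in\mathcal G$. Let $B$ be the disjoint union of all $B_h$ and of one face of each sort in $K_0$.

Apply Lemma 9 with the empty apex, with sorts as labels, with $n=m$, and with $r$ large. Let $X$ be the result. Given a colouring of $\Delta(X)$ for $Q'$, colour each face by the colours of the facts that it contributes. On some copy of $B$, the colouring is pulled back from a colouring of $D$. Since $D\models Q'$, that colouring has a match $h$, which lifts to $B_h$. Thus $\Delta(X)\models Q'$, and so $\Delta(X)\models Q$.

In particular, $\Delta^\gamma(X[Z])\models q$ for some $Z$ with $|Z|\le m$. The complex $X[Z]$ maps to a complex $S$ with $\mathrm{subw}(S)\le k$. Lemma 3, applied to $S$, provides the database $E$ required by Definition 1. ∎
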